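# The Optimal Price of Privacy in Probably Approximately Correct Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) protects training data by distorting the gradients that clients upload. In the FedPAC trade-off of Zhang et al. (2023), the resulting bound on utility loss contains a term proportional to the level of protection, and no amount of data removes it. Is this price necessary? We show that it is not. For $m$ records of dimension $d$, a model with $p\ge d$ parameters, and $T$ adaptive rounds, the worst-case distortion needed per unit of reconstruction error is, up to constant factors,

$$\Psi(m)=\min\Big\{\frac1m\sqrt{\frac{pT}{d}},\ \sqrt{\frac{\ln(e+T/(md))}{m}},\ 1\Big\}.$$

Our mechanism meets this bound with probability one in every round. Under a non-concentration condition on the data, it lets each record be reconstructed with probability at most $2^{-d}$, even by an unbounded attacker who knows all other records. A matching attack applies to every mechanism. The result yields a utility-privacy-efficiency trade-off in which the price of privacy vanishes as the sample grows. The mechanism also covers nonlinear local updates, but it is not computationally efficient.

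**Keywords:** Federated learning, PAC learning, Trade-off, Data reconstruction, Adaptive queries

## 1 Introduction

A federated learning system has to balance *privacy*, *utility* and *efficiency*. Zhang et al. (2023) placed the three on a common scale. They measure privacy leakage $\epsilon_p$ through the distance between reconstructed and true records, utility loss $\epsilon_u$ through a generalization gap, and efficiency through the sample size $m$. For one client, their main theorem reads

$$\epsilon_u\le CL\,\frac{2D}{c_a}\Big(1-\epsilon_p+\sqrt{\frac{\ln(1/\gamma)}{m}}\Big)+M\sqrt{\frac{2N\ln2+2\ln(1/\eta)}{m}}.\tag{1}$$

Here $D$ bounds the diameter of the data, $C,L,M,c_a$ are problem constants, and $\gamma,\eta$ are failure probabilities. The number $N$ is exponential in the inverse square of a covering radius.

This bound leaves three issues open. First, the term in $1-\epsilon_p$ does not decrease with $m$, so private PAC learning follows only above a fixed accuracy floor. Second, the bound concerns one family of gradient-matching attackers. Third, it has no converse. Tools from differential privacy address the first two issues, but their bounds carry extra factors in the dimensions or the number of rounds (Section 3).

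We determine the order of the necessary distortion in all four parameters $m,d,p,T$. Our contributions are the following.

- We give a mechanism for adaptively chosen vector-valued queries of bounded sensitivity (**Theorem 4.1**). The queries need not be averages, and the error bound is dimension-free and holds with probability one.
- For the protector, we show that distortion of order $(r/c_a)\Psi(m)$ prevents reconstruction within distance $r$ throughout training (**Theorem 4.2**).
- For the attacker, we show that this order cannot be improved (**Theorem 4.3**). We also locate the regime in which attackers without side information are exponentially weaker (**Theorem 4.4**).
- We derive a trade-off in which the privacy term of (1) is multiplied by $O(\Psi(m))$ and $N$ is removed (**Theorem 5.1**). Private PAC learning then holds at every accuracy (**Corollary 6.1**).

Section 2 gives the setting and an overview, and Section 3 reviews related work. Section 4 studies the attacker and Section 5 the protector. Section 6 discusses consequences. All proofs are in the appendices.

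## 2 Preliminary

### 2.1 Learning scenario setting

There are $K$ clients with independent datasets. Client $k$ holds $m_k$ i.i.d. records $(X_i^{(k)},Y_i^{(k)})$. Features lie in a Borel set $\mathcal X\subset\mathbb R^d$ of diameter at most $D$. The loss $\mathcal L(\theta,x,y)$ is differentiable in $\theta\in\mathbb R^p$. Put $n=\sum_km_k$ and $\omega_k=m_k/n$. Training starts from a fixed $\tilde\theta_1$, and each round $t=1,\dots,T$ has three steps.

- Client $k$ computes $g_t^{(k)}=\frac1{m_k}\sum_i\nabla\mathcal L(\tilde\theta_t,X_i^{(k)},Y_i^{(k)})$.
- Its protection mechanism, which may be randomized and keep state, uploads a vector $\tilde g_t^{(k)}$.
- The server broadcasts $\tilde\theta_{t+1}=\tilde\theta_t-\eta_t\sum_k\omega_k\tilde g_t^{(k)}$.

A mechanism has *distortion extent* at most $\Delta$ if almost surely $\|\tilde g_t^{(k)}-g_t^{(k)}\|\le\Delta$ for all $t$. Unmarked norms are Euclidean. We drop the index $k$ when discussing one client.

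### 2.2 Threat model

The attacker sees all uploads and has unlimited computation. It knows the loss, the data distribution and the mechanism. It outputs a guess $\hat X_i$ for each record. We distinguish two levels of side information.

- A *label-aware* attacker knows all labels, as in Zhang et al. (2023).
- An *informed* attacker also knows every other record when it guesses $X_i$, as in Balle et al. (2022).

Our privacy guarantees hold even if the server chooses its broadcasts maliciously. Our attacks need only a semi-honest server.

### 2.3 Main Results

1. **Q:** How much distortion stops every attacker?

   **A:** Order $(r/c_a)\Psi(m)$ suffices to protect at radius $r$. In particular, order $r/(c_a\sqrt m)$ suffices for up to $md$ rounds, whatever the size of the model. **See Theorem 4.2.**

2. **Q:** Can another mechanism do better?

   **A:** In the worst case it can gain only a constant factor against informed attackers. The same holds against label-aware attackers once $pT$ exceeds a constant multiple of $md$. **See Theorems 4.3 and 4.4.**

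3. **Q:** What trade-off between privacy, utility and efficiency follows?

   **A:** At a fixed level of leakage, every term in the bound on utility loss tends to zero with the sample size. **See Theorem 5.1.**

## 3 Related Work

### 3.1 Privacy-utility-efficiency trade-off

We use the measures of Zhang et al. (2023). Zhang et al. (2024) continue the analysis of optimization-based attackers with this notion of leakage. Chen et al. (2024) tune noise and pruning to maximize a Bayesian Cramér–Rao bound, which they note is not tight. Tan et al. (2024) limit reconstruction by limiting the information sent in each round. Theorem 4.4(i) is a counting argument of that kind. Iurada et al. (2025) identify the threshold $p\approx md$ for reconstruction from random-features models.

### 3.2 Bounds on reconstruction

Large privacy budgets can still prevent reconstruction (Bhowmick et al., 2018). Balle et al. (2022) show that a Rényi budget $\rho\ll d$ suffices for suitable priors, and we use their change-of-measure argument. Cairney-Leeming et al. (2026) prove that the transition occurs at $\rho\asymp d$. Bourne and Allison (2026) give rate-distortion bounds for noisy gradient descent. Margaryan and Gupta (2026) reduce noise by protecting each record only within a neighborhood, as our grid cells also do.

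These works bound reconstruction for a given budget or a given form of noise. We ask for the least distortion over all mechanisms.

### 3.3 Answering many queries

Our mechanism descends from the median mechanism (Roth and Roughgarden, 2010) and private multiplicative weights (Hardt and Rothblum, 2010). Both predict each answer and pay for privacy mainly when the prediction fails. The former also handles scalar low-sensitivity queries (Bassily et al., 2016). The closest result is that of Ghazi et al. (2024), who obtain dimension-free error for *averages* of vectors by using Gaussian measurements.

The table translates earlier results to our setting, using the discretization of Appendix C for the middle rows. Constants are suppressed.

| Method | Distortion divided by $r/c_a$ | Scope |
|---|---|---|
| Zhang et al. (2023) | $1$ | gradient-matching attackers |
| Gaussian noise with $\rho\asymp d$ | $\frac1m\sqrt{pT/d}$ | typical error in a round |
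| Ghazi et al. (2024) | $d^{1/4}\sqrt{\ln(Tmd/\beta)/m}$ | averages, with probability $1-\beta$ |
| This paper | $\Psi(m)$, optimal | nonlinear updates too, with probability $1$ |

Ghazi et al. prove concentrated differential privacy, which is stronger than the property we need, and they state their bound for $\rho<1$. Substituting $\rho=d$ formally would remove $d^{1/4}$, but would leave a factor $\sqrt{\ln(Tm/\beta)}$ and the restriction to averages.

Our analysis borrows square-root likelihoods from Bayesian consistency theory (Walker and Hjort, 2001), and the use of bounded noise from Dagan and Kur (2022). Our attacks extend those of Dinur and Nissim (2003) and Dwork and Yekhanin (2008). For one-bit records, the reconstruction scale $\sqrt{\ln(T/m)/m}$ is known (see Vadhan, 2017).

## 4 On the Reconstruction Power of the Attacker

### 4.1 Upper Bound for Privacy Leakage

**Definition 4.1 (Privacy Leakage).** The leakage to an attacker is

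$$\epsilon_p=1-\mathbb E\Big[\frac1m\sum_{i=1}^m\frac{\|\hat X_i-X_i\|}{D}\Big].$$

Zhang et al. (2023) also average over the iterates of the attacker's optimizer. That is the special case of an attacker who outputs a random iterate.

**Assumption 4.1.** For all $\theta,y$ and $x,x'\in\mathcal X$, we have $c_a\|\nabla\mathcal L(\theta,x,y)-\nabla\mathcal L(\theta,x',y)\|\le\|x-x'\|$.

This is one half of the two-sided Lipschitz condition behind (1). We need neither the other half nor an assumption on the attacker's algorithm. We do need a condition on the data, since a record that is predictable from its label cannot be protected.

**Assumption 4.2.** Let $\kappa\ge1$ and $r>0$, and put $b=\lceil165\kappa\rceil$ and $R=br$. Given any label $y$, the feature has a density $f_y$ with

$$\int_{\mathbb R^d}\ \sup_{\|u\|_\infty<R/\sqrt d}f_y(x+u)\,dx\le\kappa^d.$$

**Remark:** Suppose $f_y$ is at most $\kappa_1^d$ times the uniform density on an axis-parallel cube of diameter $D$. Then the assumption holds with $\kappa=3\kappa_1$ for all $r\le D/b$. Exponentially large density ratios are therefore allowed. Corollary 6.2 treats arbitrary distributions.

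We first solve a finite problem. A dataset $x$ lies in a finite set $\Omega=\Omega_1\times\dots\times\Omega_m$. Queries $q_1,\dots,q_T:\Omega\to\mathbb R^p$ arrive one at a time and may depend on earlier answers. They have *sensitivity* $S>0$ if changing one record moves each query by at most $S$. Write $D_{3/2}(P\|Q)=2\ln\mathbb E_P\sqrt{dP/dQ}$ for the Rényi divergence of order $3/2$.

**Definition 4.2 (Hiding).** Let $P_x$ be the law of the answers on dataset $x$. A mechanism is *$\rho$-hiding* if, for every deterministic query rule, index $i$ and value $x_{-i}$ of the other records, there is a law $Q$ with $D_{3/2}(P_x\|Q)\le\rho$ for all $x_i\in\Omega_i$.

**Theorem 4.1 (Adaptive Vector Queries).** *Let $\rho,H>0$ with $|\Omega|\le e^H$, and put $\ell=\ln(250(1+T/H))$. There is a $\rho$-hiding mechanism that almost surely answers all $T$ queries of sensitivity $S$ with error at most*

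$$S\cdot\min\Big\{26\sqrt{pT/\rho},\ \ 100\sqrt{\ell\max\{H/\rho,\ell\}},\ \ m\Big\}.$$

The first bound comes from bounded noise and the third from ignoring the data. The second is the main one, and the following mechanism attains it.

**Mechanism 1.** Set $\sigma=100S\sqrt{\max\{H/\rho,\ell\}}$. Give each $x'\in\Omega$ the initial weight $w(x')=1$, and keep the weights between rounds. On query $q_t$, write $z(x')=q_t(x')/\sigma$ and repeat the following *trial* until it accepts.

1. Let $\nu$ be the law of $z(x')$ when $x'$ is drawn in proportion to $w$. Choose a point $\mu\in z(\Omega)$ whose closed unit ball has the largest $\nu$-mass. Break ties by a fixed order on $\Omega$.
2. Put $u(z)=\min\{1,\lambda e^{\|z-\mu\|^2}\}$, where $\lambda$ is the least number in $[e^{-\ell},1/250]$ such that $\mathbb E_\nu u\le250\lambda$.
3. With probability $(1-u(z(x)))^2$, *accept*: set $o=\bot$ and answer $\sigma\mu$. Otherwise draw $o\sim\mathcal N(z(x),I_p)$.
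4. Multiply each $w(x')$ by $\sqrt{W(o\mid z(x'))}$, where $W(\cdot\mid z)$ is the density of the outcome of Step 3 at input $z$.

An inaccurate prediction is never accepted. The choice of $\lambda$ makes the privacy cost of each trial at most a fixed multiple of the progress that the weights make toward the true dataset. The total progress is of order $H$.

To apply the theorem to continuous features, we write them in base $b$ and hide one digit of each coordinate. This gives $H=md\ln b$, while protection against reconstruction allows $\rho=d$. The dimension cancels in $H/\rho$.

**Theorem 4.2 (Upper Bound for Privacy Leakage).** *Let Assumptions 4.1 and 4.2 hold, and put $A_\kappa=320\,b\sqrt{\ln b}$. There is a mechanism with distortion extent at most $A_\kappa(r/c_a)\Psi(m)$ such that every informed attacker satisfies*

$$\Pr\big[\|\hat X_i-X_i\|\le r\big]\le2^{-d}\ \text{ for each }i,\qquad\text{and hence}\qquad\epsilon_p\le1-\frac r{2D}.$$

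*The mechanism uses $\kappa$ and $r$ but no other information about the distribution.*

**Remark:** The proof uses only that replacing $X_i$ by $X_i'$ moves the unprotected upload by at most $\|X_i-X_i'\|/(c_am)$. By induction on the steps, this also holds for the average gradient along several local full-batch steps with a common step size, provided that each step is non-expansive.

### 4.2 Lower Bound for the Distortion Extent

The next theorem applies to every mechanism, including those that know the data distribution.

**Theorem 4.3 (Lower Bound for General Protection Mechanisms).** *For each $\kappa\ge27$ there is $c_\kappa>0$ with the following property. Let $K=1$, $p\ge d$, $m,T\ge1$ and $0<r\le D/(2b)$. There are a loss, an initial point, a learning rate and a distribution satisfying Assumptions 4.1 and 4.2 on which every mechanism with distortion extent at most $c_\kappa(r/c_a)\Psi(m)$ admits an informed attacker with*

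$$\epsilon_p\ge1-\frac r{8D}.$$

*If $pT\ge128\,b\,md$, a label-aware attacker suffices.*

For fixed $\kappa\ge27$, Theorems 4.2 and 4.3 show that the worst-case distortion needed to force mean error $r/2$ has order $r/c_a$ times

$$\begin{cases}\frac1m\sqrt{pT/d},&pT\le md,\\[2pt] 1/\sqrt m,&T\le md\le pT,\\[2pt] \min\big\{1,\sqrt{\ln(e+T/(md))/m}\big\},&T\ge md.\end{cases}$$

The distortion of order $r/c_a$ that underlies (1) is thus needed only when the number of rounds is exponential in $m$.

### 4.3 Label-aware Attackers with Few Observations

It remains to treat label-aware attackers when $pT$ is small compared with $md$.

**Theorem 4.4 (Bounds for Label-aware Attackers).** *Put $B_\kappa=\ln(64b(1+8b))$.*

*(i) Under Assumptions 4.1 and 4.2, some mechanism with distortion extent at most $\frac{3br}{c_a}e^{-md/(8pT)}$ ensures $\epsilon_p\le1-r/(4D)$ against every label-aware attacker.*

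*(ii) For the parameters of Theorem 4.3, there is an instance satisfying both assumptions on which every mechanism with distortion extent at most $\frac r{133\,c_am}e^{-B_\kappa md/(pT)}$ admits a label-aware attacker with $\epsilon_p\ge1-r/(8D)$.*

Together with Theorem 4.2, this shows that for $pT\le128\,b\,md$ the worst-case distortion needed to force mean error $r/4$ is $(r/c_a)\exp(-\Theta(\ln m+md/(pT)))$, up to a constant factor. In this regime the bounds match only up to constants in the exponent.

## 5 On the Utility Loss of the Protector

**Definition 5.1 (Utility Loss and Training Efficiency).** Let $\theta_{t+1}=\tilde\theta_t-\eta_t\sum_k\omega_kg_t^{(k)}$ be the unprotected update. Let $\mathcal L^{(k)}_{\rm exp}$ and $\mathcal L^{(k)}_{\rm emp}$ be the population and empirical losses of client $k$. Its utility loss in round $t$ is

$$\epsilon_{u,t}^{(k)}=\big|\mathcal L^{(k)}_{\rm exp}(\tilde\theta_{t+1})-\mathcal L^{(k)}_{\rm emp}(\theta_{t+1})\big|,$$

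and its training efficiency is $m_k$.

Define also the population iterates by $\bar\theta_1=\tilde\theta_1$ and $\bar\theta_{t+1}=\bar\theta_t-\eta_t\sum_k\omega_k\mathbb E\nabla\mathcal L(\bar\theta_t,X^{(k)},Y^{(k)})$.

**Assumption 5.1.** On a fixed convex set $\Theta$ containing the iterates, $|\mathcal L|\le M$ and $\|\nabla\mathcal L\|\le C$.

**Theorem 5.1 (Utility, Privacy and Efficiency Trade-off).** *Let Assumptions 4.1 and 5.1 hold. Suppose each client $j$ picks a leakage budget $\epsilon^{(j)}<1$, satisfies Assumption 4.2 with $r=2D(1-\epsilon^{(j)})$, and runs the mechanism of Theorem 4.2. Put*

$$\Pi=\sum_{j=1}^K\omega_j\,\frac{2D}{c_a}\big(1-\epsilon^{(j)}\big)\,A_\kappa\Psi(m_j).$$

*Then $\epsilon_p^{(j)}\le\epsilon^{(j)}$ for every client and every informed attacker. Moreover, the following hold for each $k$ and $\beta\in(0,1)$.*

*(a) Let $R_\theta=(C+\Pi)\sum_t\eta_t$. With probability at least $1-\beta$, for all $t\le T$,*

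$$\epsilon_{u,t}^{(k)}\le C\eta_t\Pi+\frac M{\sqrt{m_k}}\Big(2+\sqrt{2p\ln\big(1+2CR_\theta\sqrt{m_k}/M\big)+2\ln(2/\beta)}\Big).$$

*(b) Fix $t$. Suppose that every map $\theta\mapsto\theta-\eta_s\nabla\mathcal L(\theta,x,y)$ is $\Gamma_s$-Lipschitz on $\Theta$ for $2\le s\le t$. Put $\Lambda=\sum_{s\le t}\eta_s\prod_{s<s'\le t}\Gamma_{s'}$. With probability at least $1-\beta$,*

$$\epsilon_{u,t}^{(k)}\le2C\Lambda\Pi+2C^2\Lambda\,\frac{1+\sqrt{2\ln(2/\beta)}}{\sqrt n}+M\sqrt{\frac{2\ln(4/\beta)}{m_k}}.$$

The privacy term has the form of the first term of (1), multiplied by $A_\kappa\Psi$. The bound in (b) stays bounded as $p$ and $d$ grow. For one round, $\Lambda=\eta_1$ and no smoothness is needed. For non-expansive updates, $\Lambda\le\sum_s\eta_s$.

The new ingredient is $\Pi$. The statistical terms use standard arguments: a net in (a), and a comparison with the population trajectory in (b) (cf. Amir et al., 2022).

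**Remark:** Inequality (1) concerns general mechanisms and one family of attackers. Theorem 5.1 concerns one mechanism and all attackers. Once all attackers are allowed, the mechanism has to be specified: adding a large public vector to the gradient can harm utility while hiding nothing.

## 6 Discussions

**Implications for private PAC learning.** The corresponding corollary of Zhang et al. (2023) requires the accuracy $\alpha$ to exceed a constant multiple of $1-\epsilon_p$. This restriction can be dropped.

**Corollary 6.1 (Private PAC Learning at Every Accuracy).** *In Theorem 5.1(b), let all clients have $m$ records and budget $\epsilon$. There is an absolute constant $c$ such that, for every $\alpha>0$, we have $\Pr[\epsilon_{u,t}^{(k)}\le\alpha]\ge1-\beta$ whenever*

$$m\ge\frac c{\alpha^2}\Big[\Big(\frac{A_\kappa C\Lambda D(1-\epsilon)}{c_a}\Big)^2\ln(e+T)+(M+C^2\Lambda)^2\ln\frac4\beta\Big].$$

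**Implications for arbitrary data.** Without Assumption 4.2, the natural benchmark is the supremum $\epsilon_p^0$ of the leakage over attackers who see no uploads. It can be approached with vanishing distortion, although we do not claim that this rate is optimal.

**Corollary 6.2 (Protection for Any Distribution).** *Let Assumption 4.1 hold and let $\xi\in(0,1)$. Some mechanism ensures $\epsilon_p\le\epsilon_p^0+\xi$ for every distribution and every informed attacker, with distortion extent*

$$O\Big(\frac D{c_a}\Big[\frac{\sqrt{d\ln(3m)\ln(2T)}}{\xi\sqrt m}+\frac{\ln(2T)}m\Big]\Big).$$

## 7 Conclusion and Future Work

We determined, up to constants depending on $\kappa$, how much gradient distortion is needed in the worst case to prevent reconstruction by informed attackers over a whole training run. This removes the accuracy floor from the FedPAC trade-off.

The optimality statement concerns the distortion extent, and we prove no lower bound for the utility loss itself. Our constants are large, and Mechanism 1 takes time exponential in $md$. It would be interesting to find efficient versions for structured models, and to determine the exact exponent in Theorem 4.4.

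## Appendix A. Notations

| Notation | Meaning |
|---|---|
| $m,d,p,T$ | sample size, feature dimension, model dimension, number of rounds |
| $r$, $R=br$ | protected radius, diameter of a grid cell |
| $\Delta$ | distortion extent |
| $S,H,\rho$ | sensitivity, bound on $\ln\lvert\Omega\rvert$, hiding budget |
| $\varphi_z$ | density of $\mathcal N(z,I_p)$ |

We use the Gaussian identities

$$\int\sqrt{\varphi_z\varphi_{z'}}=e^{-\|z-z'\|^2/8},\qquad\int\varphi_z^2/\varphi_{z'}=e^{\|z-z'\|^2}.$$

A ball of radius $\varrho$ in $\mathbb R^d$ has volume at most $(2\pi e\varrho^2/d)^{d/2}\le(4.14\varrho/\sqrt d)^d$. It contains at most $(1+2\varrho/\varepsilon)^d$ points at mutual distance at least $\varepsilon$. The divergence $D_{3/2}$ satisfies data processing and dominates the Kullback–Leibler divergence.

## Appendix B. Analysis for Theorem 4.1

Fix the query rule, the true dataset $x$ and an index $i$. Put $s=S/\sigma$. We first show how the privacy costs of the steps add up.

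**Lemma B.1.** *Suppose a process with law $P$ stops almost surely and draws its $j$-th outcome from a conditional density $W_j$. Let $Q_j$ be conditional densities with $\int W_j^2/Q_j\le e^{c_j}$, where $c_j\ge0$ depends only on earlier outcomes. Let $Q$ be the law generated by the $Q_j$ under the same stopping rule, with undefined or infinite runs mapped to a dummy symbol. Then $D_{3/2}(P\|Q)\le\ln\mathbb E_Pe^{\sum_jc_j}$.*

*Proof.* The likelihood ratio is $\mathsf L=\prod_jW_j(o_j)/Q_j(o_j)$. The partial products of $e^{-c_j}W_j(o_j)/Q_j(o_j)$ form a nonnegative $P$-supermartingale, so $\mathbb E_P[\mathsf Le^{-\sum c_j}]\le1$. Cauchy–Schwarz gives $(\mathbb E_P\sqrt{\mathsf L})^2\le\mathbb E_Pe^{\sum c_j}$. ∎

Consider one trial of Mechanism 1, and put $\lambda_0=e^{-\ell}$. The function $\lambda\mapsto\mathbb E_\nu u/\lambda$ is continuous and is at most $250$ at $\lambda=1/250$. Hence $\lambda$ exists, and $\mathbb E_\nu u=250\lambda$ whenever $\lambda>\lambda_0$.

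Let $h(z)=1-(1-u(z))^2$. Then $u\le h\le2u$, and

$$W(\bot\mid z)=1-h(z),\qquad W(y\mid z)=h(z)\varphi_z(y).$$

From now on $z=z(x)$, $u=u(z)$ and $h=h(z)$. We also put

$$v=\ln(u/\lambda)=\min\{\|z-\mu\|^2,\ln(1/\lambda)\}\in[0,\ell].$$

Let $\tau=22\lambda_0$. After $t$ acceptances, define the potential

$$\Phi=(1-\tau)^t\sum_{x'\in\Omega}\frac{w(x')}{w(x)}.$$

It is well defined because $w(x)>0$ almost surely.

**Lemma B.2 (Progress).** *Let $U$ be the factor by which a trial multiplies $\Phi$. For $0<\varepsilon\le1/\ell$, conditionally on the past,*

$$\mathbb EU^\varepsilon\le\exp\big(-\varepsilon h(1+v)/264\big).$$

*Proof.* Let $z'\sim\nu$, $h'=h(z')$ and $k=e^{-\|z-z'\|^2/8}$. We have

$$U=(1-\tau)^{\mathbf 1[o=\bot]}\,\mathbb E_\nu\sqrt{W(o\mid z')/W(o\mid z)},$$

so that

$$\mathbb EU=\mathbb E_\nu\big[(1-\tau)\sqrt{(1-h)(1-h')}+k\sqrt{hh'}\big].$$

Since $\sqrt{(1-h)(1-h')}\le1-\frac{h+h'}2$, and the right side is at least $\frac{1-h}2$,

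$$1-\mathbb EU\ge\frac{\tau(1-h)}2+\mathbb E_\nu J,\qquad J=\frac{h+h'}2-k\sqrt{hh'}.$$

The AM–GM inequality gives both $J\ge h(1-k^2)/2\ge0$ and $J\ge h'/4-h/2$.

**Step 1: $1-\mathbb EU\ge h/20$.** There are three cases.

- Suppose $\|z-\mu\|>2$. The closed unit balls around $z$ and $\mu$ are disjoint. By the choice of $\mu$, the first has $\nu$-mass at most $1/2$. Hence $\mathbb E_\nu J\ge h(1-e^{-1/4})/4\ge h/20$.
- Suppose $\|z-\mu\|\le2$ and $\lambda>\lambda_0$. Then $h\le2e^4\lambda\le110\lambda$ and $\mathbb E_\nu h'\ge250\lambda$. Hence $\mathbb E_\nu J\ge(\frac{250}{440}-\frac12)h\ge h/20$.
- Suppose $\|z-\mu\|\le2$ and $\lambda=\lambda_0$. Then $h\le110\lambda_0\le1/2$. Hence $\tau(1-h)/2\ge5.5\lambda_0\ge h/20$.

Put $G=(1-\mathbb EU^\varepsilon)/\varepsilon$. Concavity gives $U^\varepsilon\le1-\varepsilon+\varepsilon U$, so $G\ge h/20$.

**Step 2: $G\ge h(v/4-3)$.** We may assume $v\ge8$. We have $\mathbb E_\nu h'\le500\lambda$ and $h\ge\lambda e^v$, so

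$$\mathbb E[U\mid o\ne\bot]\le\sqrt{\mathbb E_\nu h'/h}\le e^{4-v/2}.$$

Use Jensen's inequality, $\varepsilon v\le1$, and $e^{-y}\le1-y/2$ on $[0,1]$. This gives

$$\mathbb E[U^\varepsilon\mathbf 1_{o\ne\bot}]\le he^{-\varepsilon(v/2-4)}\le h-\varepsilon h(v/4-2).$$

By concavity and $\mathbb EU\le1$,

$$\mathbb E[U^\varepsilon\mathbf 1_{o=\bot}]\le(1-\varepsilon)(1-h)+\varepsilon=1-h+\varepsilon h.$$

Adding the last two bounds proves Step 2.

The two steps give $h(1+v)\le4G+13h\le264G$. Finally, $\mathbb EU^\varepsilon=1-\varepsilon G\le e^{-\varepsilon G}$. ∎

The same quantity $h(1+v)$ controls the privacy cost. Among the points $z(x_i',x_{-i})$ with $x_i'\in\Omega_i$, let $z_0$ be the one nearest to $\mu$, with ties broken by the fixed order. The weights, $\mu$ and $\lambda$ are functions of the earlier outcomes. Given those outcomes, $z_0$ therefore does not depend on $x_i$.

**Lemma B.3 (Cost).** *We have $\int W(\cdot\mid z)^2/W(\cdot\mid z_0)\le1+32s^2h(1+v)$.*

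*Proof.* Let $u_0,h_0,v_0$ be the values at $z_0$. We have $\|z-z_0\|\le s$ and $0\le\sqrt v-\sqrt{v_0}\le s$. Thus $0\le v-v_0\le2s\sqrt v\le2s\sqrt\ell\le0.02$. It follows that

$$1\le\frac h{h_0}\le\frac u{u_0}\le2,\qquad u-u_0\le u(v-v_0)\le2us\sqrt v.$$

The integral equals

$$1+\frac{(h-h_0)^2}{h_0(1-h_0)}+\frac{h^2}{h_0}\big(e^{\|z-z_0\|^2}-1\big).$$

If $h_0=1$, then $h=1$ and the middle term is absent. Otherwise, use $h-h_0\le2(u-u_0)(1-u_0)$ and $h_0(1-h_0)\ge u_0(1-u_0)^2$. These bound the middle term by $4(u-u_0)^2/u_0\le32s^2hv$. The last term is at most $2h\cdot2s^2$. ∎

The next lemma supplies the first bound of the theorem.

**Lemma B.4 (Bounded Noise).** *Let $\chi_z(y)=(1-\|y-z\|/(2\sqrt p))_+$, and let $W_z=\varphi_z\chi_z^2/Z$ be the corresponding probability density. For every $z_0$ and $s>0$, there is a density $Q$ with $\int W_z^2/Q\le e^{160s^2}$ whenever $\|z-z_0\|\le s$.*

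*Proof.* A standard Gaussian vector has mean norm at most $\sqrt p$, so Jensen's inequality gives $Z\ge1/4$. Put $\chi_+=\min\{1,\chi_{z_0}+s/(2\sqrt p)\}$ and $Q=\varphi_{z_0}\chi_+^2/Z_+$, where $Z_+\le1$ normalizes. Then $0\le\chi_+-\chi_z\le s$.

For any real $a$, we have $\int W_z^2/Q-1\le\int(W_z-aQ)^2/Q$. Taking $a=Z_+/Z$ gives

$$\int\frac{W_z^2}Q-1\le16\int\frac{\big((\varphi_z-\varphi_{z_0})\chi_z^2+\varphi_{z_0}(\chi_z^2-\chi_+^2)\big)^2}{\varphi_{z_0}\chi_+^2}\le32\big(e^{s^2}-1+4s^2\big).$$

This is at most $160(e^{s^2}-1)\le e^{160s^2}-1$. ∎

**Proof of Theorem 4.1.** We give one mechanism for each bound and use the best of the three.

For the second bound, run Mechanism 1. Take $\varepsilon=32\cdot264\,s^2=8448s^2\le1/\ell$, and put $c_j=32s^2h_j(1+v_j)$ for trial $j$. By Lemma B.2, $\Phi_j^\varepsilon e^{c_1+\dots+c_j}$, stopped at the last acceptance, is a supermartingale. We have $\Phi_0\le e^H$ and

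$$\Phi_j\ge(1-\tau)^T\ge e^{-44\lambda_0T}\ge e^{-0.176H}.$$

Monotone convergence gives

$$\mathbb Ee^{\sum_jc_j}\le e^{1.176\,\varepsilon H}\le e^{10^4s^2H}\le e^\rho.$$

Since $c_j\ge32s^2\lambda_0$, the number of trials is finite almost surely.

Apply Lemmas B.1 and B.3 with reference densities $W(\cdot\mid z_0)$. The resulting law $Q$ does not depend on $x_i$. The answers are a function of the outcomes, so the mechanism is $\rho$-hiding. Acceptance requires $u<1$, which forces $\|z-\mu\|<\sqrt\ell$. Every answer therefore has error at most $\sigma\sqrt\ell$.

For the first bound, take instead $\sigma=S\sqrt{160T/\rho}$, and answer $\sigma y$ with $y\sim W_{q_t(x)/\sigma}$. The error is at most $2\sqrt p\,\sigma\le26S\sqrt{pT/\rho}$. Lemmas B.4 and B.1 give $\rho$-hiding, with $z_0$ computed from a fixed value of record $i$.

For the third bound, answer $q_t(x^0)$ for a fixed $x^0\in\Omega$. ∎

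## Appendix C. Analysis for Theorem 4.2

**The mechanism.** Put $a=R/\sqrt d$. Each feature has a unique expansion

$$X_i=aJ_i+\frac ab(V_i+F_i),\qquad J_i\in\mathbb Z^d,\quad V_i\in\{0,\dots,b-1\}^d,\quad F_i\in[0,1)^d.$$

We call $J_i$ the cell, $V_i$ the digit vector and $F_i$ the remainder. Let $\Omega_i$ consist of the digit vectors that, with $J_i$ and $F_i$, give a point of $\mathcal X$. Order $\Omega$ lexicographically.

For $V'\in\Omega$, let $q_t(V')$ be the average gradient at $\tilde\theta_t$ after the digits are replaced by $V'$. Cells have diameter $R$, so these queries have sensitivity $S=R/(c_am)$. The client runs Theorem 4.1 on $(V_1,\dots,V_m)$ with $H=md\ln b$ and $\rho=d$, and uploads the answers.

**Bounding the distortion.** Let $\ell_0=\ln(e+T/(md))$, so that $\ell\le7\ell_0$. The first and third bounds of Theorem 4.1 give the first and third terms of $\Psi$. The second term matters only if $\ell_0\le m$. In that case $\max\{H/\rho,\ell\}\le1.4\,m\ln b$, because $\ln b\ge5$. The error is then at most

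$$100S\sqrt{9.8\,m\ell_0\ln b}\le A_\kappa\frac r{c_a}\sqrt{\frac{\ell_0}m}.$$

**Bounding the leakage.** We need two counting facts. For $y\in\mathbb R^d$,

$$\#\{V\in\mathbb Z^d:\|V-y\|\le\sqrt d\}\le\sum_{V}e^{d-\|V-y\|^2}\le\big(e(1+\sqrt\pi)\big)^d\le7.54^d.\tag{2}$$

Here we used that the sum of a nonnegative unimodal function over $\mathbb Z$ is at most its maximum plus its integral. Since $a/b=r/\sqrt d$, a guess lies within $r$ of at most $7.54^d$ candidates for a record.

Next, two points of one cell are at $\ell_\infty$-distance less than $a$. Assumption 4.2 therefore gives

$$\sum_{J\in\mathbb Z^d}a^d\sup_{\text{cell }J}f_y\le\kappa^d.\tag{3}$$

Fix $i$. Condition on all labels, on all other features, and on the randomness of the server, the attacker and the other clients. Then $X_i$ has density $f=f_{Y_i}$. Let $\psi(x)$ be the probability that $\|\hat X_i-x\|\le r$ when $X_i=x$, and set $\psi=0$ outside $\mathcal X$.

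Fix also $J_i$ and $F_i$. The set $\Omega$ and the query rule are now deterministic and do not depend on $V_i$. Let $Q$ be given by Definition 4.2, and write $\mathsf L=dP/dQ$. For any event $E$ and any value of $V_i$, Hölder's inequality gives

$$P(E)\le\big(\mathbb E_P[\mathbf 1_E/\mathsf L]\big)^{1/3}\big(\mathbb E_P\sqrt{\mathsf L}\big)^{2/3}\le\big(e^dQ(E)\big)^{1/3}.$$

Apply this to the success event of each candidate $x$, and sum the cubes. By (2),

$$\sum_{V_i\in\Omega_i}\psi(x)^3\le(7.54e)^d\le20.5^d.$$

Integrating over $F_i$ shows that $\int\psi^3\le(20.5a/b)^d$ on each cell. By (3),

$$\int f\psi^3\le(20.5\kappa/b)^d\le8^{-d}.$$

Jensen's inequality yields $\int f\psi\le2^{-d}$. Removing the conditioning proves the probability bound. It follows that $\mathbb E\|\hat X_i-X_i\|\ge r(1-2^{-d})\ge r/2$. ∎

## Appendix D. Analysis for Theorem 4.3

We first show that ordinary training can pose any prescribed sequence of queries.

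**Lemma D.1.** *Let $\phi_1,\dots,\phi_T$ be bounded $\mathbb R^p$-valued functions of $(x,y)$ that are $1/c_a$-Lipschitz in $x$, and let $\Delta>0$. There are a loss satisfying Assumption 4.1, an initial point and a learning rate with the following property. Under any mechanism of distortion extent at most $\Delta$, the semi-honest server learns each $\frac1m\sum_i\phi_t(X_i,Y_i)$ to within $\Delta$.*

*Proof.* Choose a smooth, nonnegative, 1-Lipschitz function $\psi$ on $[0,\infty)$ with $\psi(s)=s$ on $[0,1/8]$ and $\psi=0$ on $[1/2,\infty)$. Put $\chi(s)=\psi(s)/s$, with $\chi(0)=1$. Let $G=8T(\Delta+\max_t\sup\|\phi_t\|)$, and define

$$\mathcal L(\theta,x,y)=-G\langle\theta,e_1\rangle+\sum_{t=1}^T\chi(\|\theta-te_1\|)\,\langle\theta-te_1,\phi_t(x,y)\rangle.$$

At any $\theta$, at most one term of the sum has nonzero gradient. That gradient is a symmetric matrix, independent of $(x,y)$, applied to $\phi_t(x,y)$. Its eigenvalues are values of $\chi$ and $\psi'$, which lie in $[-1,1]$. Hence Assumption 4.1 holds.

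When $\|\theta-te_1\|<1/8$, the gradient of the loss is $-Ge_1+\phi_t(x,y)$. Take $\tilde\theta_1=e_1$ and $\eta_t=1/G$. By induction, $\|\tilde\theta_t-te_1\|\le(t-1)/(8T)<1/8$ for $t\le T$. So $\tilde g_t+Ge_1$ is the required estimate. ∎

**The distribution.** Put $\varsigma=r/16$ and $a=R/\sqrt d$. Let $\mathcal U$ be a maximal $2\varsigma$-separated subset of $[0,a]^d$. This cube lies in a ball of radius $R/2$, so $|\mathcal U|\le(1+8b)^d$.

Let $\mathcal X$ be the union of the closed balls of radius $\varsigma/2$ centered at $\mathcal U$. Distinct balls are at distance at least $\varsigma$, and $\operatorname{diam}\mathcal X\le2R\le D$. Features are uniform on $\mathcal X$ and independent of the labels.

By maximality, the balls of radius $2\varsigma$ cover the cube. So the density is at most $(4/a)^d$. The supremum in Assumption 4.2 vanishes outside a ball of radius $1.5R+\varsigma/2\le1.6R$. Its integral is therefore at most $(4\cdot4.14\cdot1.6)^d\le27^d$, and Assumption 4.2 holds.

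**Lemma D.2 (Linear Attack).** *Let $\Psi_0=\min\{\frac1m\sqrt{pT/d},\,m^{-1/2}\}$ and $\Delta\le r\Psi_0/(16\sqrt5\,c_a)$. There are labels and functions $\phi_t$ as in Lemma D.1 for which an informed attacker has mean error at most $r/16$. If $pT\ge128\,b\,md$, a label-aware attacker has mean error at most $r/8$.*

*Proof.* Let $T'$ be the largest power of two not exceeding $T$, and let $(h_{t\tau})$ be a Hadamard matrix of order $T'$. For $j\le\lfloor p/d\rfloor$, let $E_j$ embed $\mathbb R^d$ as the $j$-th coordinate block of $\mathbb R^p$. Labels are uniform pairs $y=(j,\tau)$. There are $N_0\ge pT/(4d)$ of them.

Put $\phi_t(x,y)=h_{t\tau}E_jx/c_a$ for $t\le T'$, and $\phi_t=0$ otherwise. Let $\hat q_t$ be the server's estimates and $\delta_t$ their errors. Orthogonality gives

$$\frac{mc_a}{T'}\sum_{t\le T'}h_{t\tau}E_j^\top\hat q_t=\sum_{i:Y_i=y}X_i+\mathrm{err}_y,$$

where

$$\sum_y\|\mathrm{err}_y\|^2\le\frac{(mc_a)^2}{T'}\sum_{t\le T'}\|\delta_t\|^2\le(mc_a\Delta)^2.$$

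The informed attacker subtracts the other records with label $Y_i$, and so has error $\|\mathrm{err}_{Y_i}\|$. Let $n_y$ count the records with label $y$. Then $\mathbb E\sum_yn_y^2\le m+m^2/N_0\le5/\Psi_0^2$. By Cauchy–Schwarz, the mean error is at most $\sqrt5\,c_a\Delta/\Psi_0\le r/16$.

A label-aware attacker makes the same guess when $Y_i$ occurs only once, and otherwise guesses a fixed point of $\mathcal X$. This adds at most $2Rm/N_0$, which is at most $r/16$ when $pT\ge128\,b\,md$. ∎

**Lemma D.3 (Decoding Attack).** *Put $\gamma=1/(64b)$. Let $\xi_1,\xi_1',\xi_2,\xi_2',\dots$ be i.i.d. vectors in the unit ball of $\mathbb R^p$. Suppose that, for every integer $k\in[\gamma m,m]$,*

$$\Pr\Big[\Big\|\sum_{i\le k}(\xi_i-\xi_i')\Big\|\le\frac{64mc_a\Delta}r\Big]\le e^{-B_\kappa md/T}.\tag{4}$$

*Then there are labels and functions $\phi_t$ as in Lemma D.1 for which a label-aware attacker has mean error at most $r/8$.*

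*Proof.* Let labels be uniform on $\lceil m^2/\gamma\rceil$ values. They are all distinct except with probability at most $\gamma$. Draw independent copies $\xi_t(u,y)$ of $\xi_1$ for all $t$, all $u\in\mathcal U$ and all labels $y$. Let $u(x)$ be the center of the ball containing $x$, and put

$$\phi_t(x,y)=\frac\varsigma{2c_a}\,\xi_t(u(x),y).$$

These functions are $1/c_a$-Lipschitz on $\mathcal X$.

The attacker outputs any tuple in $\mathcal U^m$ whose $T$ query values are all within $\Delta$ of the estimates. The true tuple $(u(X_i))_i$ qualifies. Call a tuple *confusing* if it differs from the true one in at least $\gamma m$ places, while all its query values are within $2\Delta$ of the true values.

Fix data with distinct labels. By (4) and independence over $t$, a given tuple is confusing with probability at most $e^{-B_\kappa md}$. Some tuple is therefore confusing with probability at most $(1+8b)^{md}e^{-B_\kappa md}\le\gamma$.

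By averaging, we can fix the vectors $\xi_t(u,y)$ so that a confusing tuple exists with probability at most $2\gamma$ over the data. This choice does not depend on the mechanism. When no tuple is confusing, the attacker gets fewer than $\gamma m$ centers wrong. Its mean error is thus at most $\varsigma/2+2R\cdot3\gamma=r/8$. ∎

**Proof of Theorem 4.3.** If $T<24B_\kappa md$, then $\Psi(m)\le\sqrt{\ln(e+24B_\kappa)}\,\Psi_0$, and Lemmas D.1 and D.2 give the result.

Otherwise, put $j=\lfloor\log_{24}(T/(B_\kappa md))\rfloor\ge1$, and let $\xi_1=\pm e_1$ with a uniform sign. The sum in (4) is then $e_1$ times a sum of $2k$ independent signs. Split the signs into $j'=\min\{j,2k\}$ blocks, each of size at least $k/j'$.

A sum $Z$ of $l$ signs has $\mathbb EZ^2=l$ and $\mathbb EZ^4\le3l^2$. The Paley–Zygmund inequality and symmetry give $\Pr[Z\ge\sqrt{l/2}]\ge1/24$. So with probability at least $24^{-j}$, the whole sum is at least

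$$\sqrt{kj'/2}\ge\gamma\sqrt{m\min\{j,m\}}.$$

Since $1-24^{-j}\le e^{-B_\kappa md/T}$, condition (4) holds whenever

$$\Delta<\frac{\gamma r}{64c_a}\min\{\sqrt{j/m},1\}.$$

Finally, $\ln(e+T/(md))\le\ln(e+24^{j+1}B_\kappa)$, which is at most $j$ times a constant depending on $\kappa$. Lemmas D.1 and D.3 complete the proof. ∎

## Appendix E. Analysis for Theorem 4.4

**(i)** Use $\Omega$ and $q_t$ from Appendix C. The set $q_t(\Omega)$ has diameter at most $R/c_a$. Put $\varepsilon=3e^{-md/(8pT)}$. In each round, select a maximal $(\varepsilon R/c_a)$-separated subset of $q_t(\Omega)$ greedily in lexicographic order. Upload its point nearest to $g_t$. The distortion is at most $\varepsilon R/c_a$.

The subset has at most $(3/\varepsilon)^p$ points. This follows from the packing bound if $\varepsilon\le1$, and the subset is a single point otherwise.

Fix a set $I$ of $\lceil m/2\rceil$ indices. Condition on the labels, on all features outside $I$, and on all external randomness. Given the cells and remainders in $I$, there are at most $(3/\varepsilon)^{pT}=e^{md/8}$ possible upload sequences. By (2), at most $e^{md/8}\,7.54^{d|I|}$ choices of digits make all guesses in $I$ accurate to within $r$. Integrating and using (3), this event has probability at most

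$$e^{md/8}(7.54/165)^{md/2}\le4^{-md}.$$

There are at most $2^m$ sets $I$. So with probability at least $1/2$, at least half of the guesses err by more than $r$. The mean error is at least $r/4$.

**(ii)** In Lemma D.3, take $\xi_1$ uniform on $[-p^{-1/2},p^{-1/2}]^p$. The sum in (4) has density at most $(\sqrt p/2)^p$. By the volume bound, the probability in (4) is at most $(133\,mc_a\Delta/r)^p$. This is at most $e^{-B_\kappa md/T}$ for the stated $\Delta$. Lemmas D.1 and D.3 now apply. ∎

## Appendix F. Analysis for Theorem 5.1

Theorem 4.2 gives the privacy claim. It also gives $\|\sum_j\omega_j(\tilde g_t^{(j)}-g_t^{(j)})\|\le\Pi$ for all $t$, almost surely.

**(a)** We have $\|\tilde\theta_{t+1}-\theta_{t+1}\|\le\eta_t\Pi$, so

$$\epsilon_{u,t}^{(k)}\le C\eta_t\Pi+\big|\mathcal L^{(k)}_{\rm exp}(\tilde\theta_{t+1})-\mathcal L^{(k)}_{\rm emp}(\tilde\theta_{t+1})\big|.$$

All protected iterates lie in the part of $\Theta$ within distance $R_\theta$ of $\tilde\theta_1$. This set has a net of radius $M/(C\sqrt{m_k})$ with $N_1\le(1+2CR_\theta\sqrt{m_k}/M)^p$ points.

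By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ the two losses differ by at most $M\sqrt{2\ln(2N_1/\beta)/m_k}$ on the net. Moving to the nearest net point costs at most $2M/\sqrt{m_k}$.

**(b)** Let $\zeta_s$ be the average of all $n$ gradients at the deterministic point $\bar\theta_s$, minus its expectation. Then $\mathbb E\|\zeta_s\|\le C/\sqrt n$. An average of $\Gamma_s$-Lipschitz maps is $\Gamma_s$-Lipschitz, so

$$\|\tilde\theta_{s+1}-\bar\theta_{s+1}\|\le\Gamma_s\|\tilde\theta_s-\bar\theta_s\|+\eta_s(\Pi+\|\zeta_s\|),$$

where the first term is absent for $s=1$. The same bound holds for $\|\theta_{s+1}-\bar\theta_{s+1}\|$. Hence both $\tilde\theta_{t+1}$ and $\theta_{t+1}$ lie within $\Lambda\Pi+Z$ of $\bar\theta_{t+1}$, where

$$Z=\sum_{s\le t}\eta_s\|\zeta_s\|\prod_{s<s'\le t}\Gamma_{s'}.$$

We have $\mathbb EZ\le C\Lambda/\sqrt n$, and changing one record moves $Z$ by at most $2C\Lambda/n$. By McDiarmid's inequality, with probability at least $1-\beta/2$,

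$$Z\le C\Lambda\big(1+\sqrt{2\ln(2/\beta)}\big)/\sqrt n.$$

By Hoeffding's inequality, with probability at least $1-\beta/2$ the two losses at $\bar\theta_{t+1}$ differ by at most $M\sqrt{2\ln(4/\beta)/m_k}$. The utility loss exceeds this difference by at most $2C(\Lambda\Pi+Z)$. ∎

## Appendix G. Analysis for Corollaries 6.1 and 6.2

**Corollary 6.1.** Substitute $\Psi(m)\le\sqrt{\ln(e+T)/m}$ and $n\ge m$ in Theorem 5.1(b). ∎

**Corollary 6.2.** Round each feature to a fixed $(D/m)$-net of $\mathcal X$ with at most $(3m)^d$ points. This moves each $g_t$ by at most $D/(c_am)$. Apply Theorem 4.1 with every $\Omega_i$ equal to the net, and with

$$S=\frac D{c_am},\qquad H=md\ln(3m),\qquad\rho=2\xi^2.$$

Since $\ell\le\ln(500T)$, the distortion bound follows.

Projecting a guess onto the closed convex hull of $\mathcal X$ does not increase its error. We may therefore assume that all errors lie in $[0,D]$. Condition on the labels, the other features and all external randomness. By Pinsker's inequality, the law of the uploads is within total variation distance $\sqrt{\rho/2}=\xi$ of a law $Q$ that does not depend on $X_i$.

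An attacker who sees no uploads can sample from $Q$ and run the same attack. Its mean error is larger by at most $\xi D$. Hence $\epsilon_p\le\epsilon_p^0+\xi$. ∎
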